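# Is One Diagram Enough? One-Sided Co-Optimal Transport, Convex Energies and the Weisfeiler–Leman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex co-optimal transport (Co-OT) compares two attributed combinatorial complexes by asking one family of couplings to make two diagrams commute, one for each direction of incidence. Its zeros are the pairs that the combinatorial complex Weisfeiler–Leman (CCWL) test fails to separate. We ask what one diagram measures alone. The resulting discrepancy is asymmetric, and it equals the largest gap in optimal value among normalized convex programs that aggregate only over coboundaries. Our main result is a quantitative Schröder–Bernstein theorem. If each diagram separately admits couplings of cost at most ε, then a single family has cost $O(1/\log(1/\varepsilon))$ for both, whatever the number of cells. Explicit hypergraphs show that this rate is optimal. It follows that one diagram defines a partial order on CCWL classes. It also follows that convex programs with one direction of aggregation have the full power of CCWL, although their margins can be exponentially small.

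## 1 Introduction

Color refinement has a linear-algebraic description. Two graphs are indistinguishable exactly when a doubly stochastic matrix intertwines their adjacency matrices [15]. Adjacency matrices are symmetric, so transposing this equation gives an intertwiner in the opposite direction. Incidence matrices lack this symmetry. The extensions to general matrices [11] and hypergraphs [6] therefore impose two equations on the same pair of doubly stochastic matrices.

Recent work [2] carries this description to combinatorial complexes. Its convex Co-OT distance penalizes the failure of two diagrams to commute, and it has the same zero set as the CCWL test of [1]. A related distance on graphs, based on the cut norm, is studied in [5]. Asymmetric relaxations appear in the theory of fractional homomorphisms [7], where the maps need not preserve the measure on cells.

These results leave open what each diagram contributes, and whether the two must share their couplings. Analogues from other fields suggest what to look for. Blackwell [4] and Le Cam [12] compare statistical experiments through one-sided randomization, which is dual to a class of decision problems. For stochastic processes, causal transport in both directions induces the same topology as bicausal transport [3]. We know of no corresponding theory for incidence structures. We develop one, including the optimal rate:

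- *We define one-sided Co-OT and prove an exact duality with convex energy minimization. The duality also covers convex Co-OT itself.*
- *We show that separate couplings for the two diagrams can be merged at cost $O(1/\log(1/\varepsilon))$, and that no better rate is possible.*
- *We show that a single convex energy, with one scalar per cell and one direction of aggregation, is a complete invariant of CCWL equivalence.*

## 2 Preliminaries

This section rewrites convex Co-OT in operator notation.

### 2.1 Couplings and Markov operators

Every finite set carries its uniform probability measure, and $\mathbb E$ denotes the corresponding average. We identify an operator $L:L^2(\Omega')\to L^2(\Omega)$ with its kernel, so that $(Lg)(x)=\mathbb E_yL(x,y)g(y)$. Put

$$|L|=\mathbb E_{x,y}|L(x,y)|,\qquad \|L\|_\infty=\max_{x,y}|L(x,y)|,\qquad \langle L,L'\rangle=\mathbb E_{x,y}L(x,y)L'(x,y).$$

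The last expression is the Hilbert–Schmidt inner product, and $|L^*|=|L|\le\|L\|_{\rm HS}$.

A coupling π of the uniform measures on Ω and Ω′ defines the *Markov operator* $(Sg)(x)=\mathbb E_\pi[g(y)\mid x]$. It satisfies $\langle L,S\rangle=\mathbb E_\pi L(x,y)$. Markov operators are contractions on $L^2$, and they are closed under products, adjoints and convex combinations. Multiplying $L$ by one on either side increases neither $|L|$ nor $\|L\|_\infty$.

### 2.2 Convex Co-OT and the CCWL test

An attributed combinatorial complex (ACC) $\mathcal X$ is a finite family $X$ of nonempty vertex sets, called cells, with labels and an inclusion-monotone rank function. All singletons are cells of rank 0. We consider nonempty ACCs with ranks in $\{0,\dots,H\}$, for a fixed $H\ge1$, and write $X_r$ for the cells of rank $r$.

We keep the conventions of [2]. The *augmented attribute* $a(x)$ records the label and rank of $x$, its four neighborhood counts, and the rank sizes of the complex. These counts are the numbers of boundary cells, of coboundary cells, and of lower and upper neighbor–mediator pairs. An empty rank is represented by one null cell, which has a special attribute and no incidences. Attributes lie in a metric space $(Z_0,d_0)$ with $d_0\le M$. Weights $\beta_r,\tau_r>0$ are fixed, and $\tau=\tau_1+\dots+\tau_H$.

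Let $A_r:L^2(X_r)\to L^2(X_{r-1})$ have kernel $\mathbf 1[x\subseteq x']$. Thus $A_r$ aggregates over coboundaries and $A_r^*$ over boundaries. Define $B_r$ in the same way for $\mathcal Y$, and let $C_r(x,y)=d_0(a(x),a(y))$.

For a family $S$ of Markov operators $S_r:L^2(Y_r)\to L^2(X_r)$ and a parameter $s\in[0,1]$, set

$$J_s(S)=\sum_{r=0}^H\beta_r\langle C_r,S_r\rangle+\sum_{r=1}^H\tau_r\Big(s\,|A_rS_r-S_{r-1}B_r|+(1-s)\,|A_r^*S_{r-1}-S_rB_r^*|\Big),$$

$$D_s(\mathcal X,\mathcal Y)=\min_SJ_s(S).$$

The two residual terms are the quantities $\|R_r^\downarrow\|_1$ and $\|R_r^\uparrow\|_1$ of [2]. Convex Co-OT is therefore $D^{\rm cvx}=D_{1/2}$. We use the following characterization [2, Proposition 4.2]:

$$D^{\rm cvx}(\mathcal X,\mathcal Y)=0\iff\mathcal X\equiv_{\rm CCWL}\mathcal Y.\tag{1}$$

## 3 One-sided Co-OT

We now discard one diagram and identify what the other measures.

### 3.1 The one-sided discrepancy

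**Definition 3.1 (One-sided and decoupled Co-OT).** *Put $D^\downarrow=D_1$, $D^\uparrow=D_0$ and $D^{\rm dec}=\frac12(D^\downarrow+D^\uparrow)$. Write $\mathcal X\preceq\mathcal Y$ if $D^\downarrow(\mathcal X,\mathcal Y)=0$.*

In $D^{\rm dec}$, each diagram chooses its own couplings, so $D^{\rm dec}\le D^{\rm cvx}$. Taking adjoints gives $D^\uparrow(\mathcal X,\mathcal Y)=D^\downarrow(\mathcal Y,\mathcal X)$. Every $D_s$ satisfies the triangle inequality (Lemma A.1). Hence $D^{\rm dec}$ is a pseudometric and $\preceq$ is a preorder.

**Example 3.2 (One diagram does not force equivalence).** Let $\mathcal X$ and $\mathcal Y$ be vertex–edge complexes of the 8-cycle. Label their vertices cyclically by $aabbaabb$ and $aaabbbab$, respectively, and give all edges one label. Each complex has two $aa$ edges, two $bb$ edges and four $ab$ edges. Couple vertices uniformly within labels and edges uniformly within these three types.

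At a vertex labelled $a$, both $A_1S_1$ and $S_0B_1$ take the values $\frac12,0,\frac14$ on the three types. Vertices labelled $b$ behave symmetrically, so $\mathcal X\preceq\mathcal Y$. CCWL nevertheless separates the pair, because only $\mathcal Y$ has a vertex whose two neighbors both share its label.

### 3.2 Duality with convex energies

Energy-based hypergraph networks obtain their features by minimizing an objective over the whole structure [16]. We consider the following convex objectives.

**Definition 3.3 (Convex energy).** *An $s$-energy of width $d$ is given by continuous functions $\Phi_r:Z_0\times([-1,1]^d)^3\to\mathbb R$, jointly convex in their last three arguments, with*

$$|\Phi_r(a,g,u,v)-\Phi_r(a',g,u',v')|\le\beta_rd_0(a,a')+s\tau_{r+1}\|u-u'\|_\infty+(1-s)\tau_r\|v-v'\|_\infty.$$

*Its value on a complex is*

$$E(\mathcal X)=\min_{g:X\to[-1,1]^d}\ \sum_{r=0}^H\mathbb E_{x\in X_r}\Phi_r\big(a(x),\,g(x),\,(A_{r+1}g)(x),\,(A_r^*g)(x)\big).$$

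*Here $A_0$, $A_{H+1}$ and $\tau_0$ are zero. We call $E$ a* coboundary energy *if $s=1$, and a* balanced energy *if $s=\frac12$.*

A coboundary energy does not depend on the boundary message $v$. The Lipschitz constants fix the scale on which values are compared.

**Proposition 3.4 (Duality).** *For every $s\in[0,1]$ and all ACCs $\mathcal X,\mathcal Y$,*

$$D_s(\mathcal X,\mathcal Y)=\max\{E(\mathcal X)-E(\mathcal Y):E\text{ is an }s\text{-energy}\}.$$

*In particular, $\mathcal X\preceq\mathcal Y$ if and only if $E(\mathcal X)\le E(\mathcal Y)$ for every coboundary energy.*

The proof, in Appendix A.2, follows the Jensen and minimax pattern of [4; 12].

## 4 Relation with convex Co-OT and CCWL

Suppose that each complex nearly precedes the other. The couplings that witness the two comparisons may be unrelated, whereas convex Co-OT needs a common one. This section determines the price of merging them.

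### 4.1 Merging two couplings

**Proposition 4.1 (Quantitative Schröder–Bernstein theorem).** *Let $\varepsilon=D^{\rm dec}(\mathcal X,\mathcal Y)$. If $\varepsilon=0$, then $D^{\rm cvx}(\mathcal X,\mathcal Y)=0$. If $0<\varepsilon<\tau$, then*

$$\varepsilon\le D^{\rm cvx}(\mathcal X,\mathcal Y)\le\frac{11\,\tau}{\ln(\tau/\varepsilon)}.$$

The merged coupling applies the two given ones alternately for an odd number $k$ of steps, with $k$ drawn with probability proportional to $1/k$. Averaging powers of a Markov operator is a known way to produce exact equitable partitions [8; 10]. The rate comes from our choice of weights: they are the Fourier coefficients of a square wave, whose partial sums stay bounded. Appendix B.1 contains the proof. Combining the proposition with (1) gives the following.

**Corollary 4.2 (An order on CCWL classes).** *We have $\mathcal X\equiv_{\rm CCWL}\mathcal Y$ if and only if $\mathcal X\preceq\mathcal Y$ and $\mathcal Y\preceq\mathcal X$. Hence $\preceq$ is a partial order on CCWL classes.*

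### 4.2 Optimality of the logarithmic rate

Assume that there are two labels, $+1$ and $-1$, and a constant $d_*>0$ such that augmented attributes with opposite labels are at distance at least $d_*$. The metric of [2, Remark C.8] has this property.

**Proposition 4.3 (Matching lower bound).** *For every $m\ge1$ there are ACCs $\mathcal X_m,\mathcal Y_m$, with cells of ranks 0 and 1 only, such that*

$$D^\downarrow(\mathcal X_m,\mathcal Y_m),\ D^\uparrow(\mathcal X_m,\mathcal Y_m)\le\beta_1M\,2^{-m},\qquad D^{\rm cvx}(\mathcal X_m,\mathcal Y_m)\ge\min\Big\{\frac{\beta_1d_*}8,\ \frac{\tau_1}{4096\,m}\Big\}.$$

*Consequently, as $\varepsilon\to0$,*

$$\sup\{D^{\rm cvx}(\mathcal X,\mathcal Y):D^{\rm dec}(\mathcal X,\mathcal Y)\le\varepsilon\}=\Theta\Big(\frac1{\log(1/\varepsilon)}\Big).$$

The complexes encode a chain of $m$ coordinates. The label sits at one end, and the two complexes differ at the other. A coupling subject to one diagram can double its noise at every link without creating any residual. For two diagrams, an exact operator identity rules this out. The construction is in Appendix B.2.

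### 4.3 Consequences for expressivity

Call $\max_E|E(\mathcal X)-E(\mathcal Y)|$ the *margin* of a class of energies on a pair. By Proposition 3.4, the margin is $D^{\rm cvx}$ for balanced energies and $\max\{D^\downarrow,D^\uparrow\}$ for coboundary energies. Propositions 4.1 and 4.3 therefore take the following form.

**Corollary 4.4 (The cost of dropping a direction).** *If balanced energies have margin $\Delta>0$ on a pair, then coboundary energies have margin at least $\tau e^{-11\tau/\Delta}$. Under the assumption of Section 4.2, there are pairs with $\Delta\to0$ on which coboundary energies, of any width, have margin $e^{-\Omega(1/\Delta)}$.*

The energies supplied by duality are wide and depend on the pair. Neither feature is needed for separation alone.

**Proposition 4.5 (A complete scalar energy).** *Fix a countable set of labels. There is a coboundary energy $E$ of width one such that, for all ACCs with these labels,*

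$$E(\mathcal X)=E(\mathcal Y)\iff\mathcal X\equiv_{\rm CCWL}\mathcal Y.$$

The proof, in Appendix B.3, is nonconstructive. It adapts a principle from coupled cell networks: coincidences in an equilibrium that survive all perturbations form a balanced partition [9]. Minimization is essential here. A feed-forward network that reads only coboundaries cannot even separate the cycles of Example 3.2, because all their edges send the same message at every layer.

## 5 Conclusion

One diagram orders complexes by the optimal values of convex programs, and mutual comparability in this order is CCWL equivalence. Sharing couplings between the diagrams therefore leaves the zero set unchanged. It does change the geometry, by exactly a logarithmic modulus in the worst case.

Our estimates use the normalization of [2], under which the incidence terms of large bounded-degree complexes are small. We do not know whether a size-independent modulus exists when residuals are normalized by the number of incidences.

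## AI use statement

The results and text were produced by an AI system. The proofs have not been machine-checked.

# Appendix

## A One-sided Co-OT: composition and duality

For adjacent ranks $r,q\in\{0,\dots,H\}$, let $A_{rq}:L^2(X_q)\to L^2(X_r)$ be the incidence operator. Thus $A_{r,r+1}=A_{r+1}$ and $A_{r,r-1}=A_r^*$. Define $B_{rq}$ likewise, and put $w_{r,r+1}=s\tau_{r+1}$ and $w_{r,r-1}=(1-s)\tau_r$. Summing over ordered pairs of adjacent ranks,

$$J_s(S)=\sum_r\beta_r\langle C_r,S_r\rangle+\sum_{r,q}w_{rq}|A_{rq}S_q-S_rB_{rq}|.$$

### A.1 Composition of couplings

The following lemma applies the triangle-inequality argument of [2] to each residual separately. It holds equally for real-valued incidence kernels.

**Lemma A.1 (Composition).** *The objective $J_s$ is convex. If $S$ is a family for $(\mathcal X,\mathcal Y)$ and $S'$ is a family for $(\mathcal Y,\mathcal Z)$, then $J_s(SS')\le J_s(S)+J_s(S')$.*

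*Proof.* Each term of $J_s$ is linear or is a norm of a linear map, which gives convexity. For the attribute terms of the composition, glue the couplings along $Y_r$ and use the triangle inequality for $d_0$. If $B'_{rq}$ is the incidence operator of $\mathcal Z$, then

$$A_{rq}S_qS'_q-S_rS'_rB'_{rq}=(A_{rq}S_q-S_rB_{rq})S'_q+S_r(B_{rq}S'_q-S'_rB'_{rq}).$$

Markov factors do not increase $|\cdot|$. □

### A.2 Proof of duality (Proposition 3.4)

**Every energy gap is at most $D_s$.** Fix an $s$-energy and a family $S$. Let $g$ be optimal on $\mathcal Y$, and use the features $f_r=S_rg_r$ on $\mathcal X$. They lie in $[-1,1]^d$, and

$$\mathbb E_{x\in X_r}\|(A_{rq}f_q-S_rB_{rq}g_q)(x)\|_\infty\le|A_{rq}S_q-S_rB_{rq}|.$$

Replacing every message $A_{rq}f_q$ by $S_rB_{rq}g_q$ therefore changes the objective by at most the incidence part of $J_s(S)$.

After this replacement, the feature and messages at $x$ are the conditional expectations, given $x$, of those at the coupled cell $y$. Apply Jensen's inequality, and then replace $a(x)$ by $a(y)$. The latter step costs at most the attribute part of $J_s(S)$. Hence $E(\mathcal X)\le E(\mathcal Y)+J_s(S)$.

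**Some energy attains $D_s$.** We have $|L|=\max_{\|F\|_\infty\le1}\langle F,L\rangle$. By the minimax theorem, there is a function $F:X\times Y\to[-1,1]$ with

$$D_s(\mathcal X,\mathcal Y)=\sum_r\min_{S_r}\langle c_r,S_r\rangle,$$

where

$$c_r(x,y)=\beta_rC_r(x,y)+\sum_q\Big(w_{qr}\,\mathbb E_{x'\in X_q}A_{rq}(x,x')F(x',y)-w_{rq}\,\mathbb E_{y'\in Y_q}B_{rq}(y,y')F(x,y')\Big).$$

Duality for these transport problems gives $\varphi:X\to\mathbb R$ and $\psi:Y\to\mathbb R$ such that $\varphi(x)-\psi(y)\le c_r(x,y)$ on $X_r\times Y_r$ and

$$D_s(\mathcal X,\mathcal Y)=\sum_r\big(\mathbb E_{X_r}\varphi-\mathbb E_{Y_r}\psi\big).$$

Index the feature coordinates by the cells of $\mathcal X$, null cells included. Writing $u_q$ for the message from rank $q$, define

$$\Phi_r\big(a,g,(u_q)_q\big)=\max_{x\in X_r}\Big\{\varphi(x)-\beta_rd_0(a(x),a)+\sum_q\Big(w_{rq}\,u_q[x]-w_{qr}\,\mathbb E_{x'\in X_q}A_{rq}(x,x')\,g[x']\Big)\Big\}.$$

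For fixed $a$, this is a maximum of affine functions. It also has the required Lipschitz constants, so it defines an $s$-energy.

On $\mathcal Y$, give the cell $y$ the feature $F(\cdot,y)$. The expression in braces becomes $\varphi(x)-c_r(x,y)\le\psi(y)$. Hence $E(\mathcal Y)\le\sum_r\mathbb E_{Y_r}\psi$.

On $\mathcal X$, take arbitrary features $f$. At each cell $x$, bound the maximum from below by the term indexed by $x$ itself. The objective is then at least

$$\sum_r\mathbb E_{X_r}\varphi+\sum_{r,q}\mathbb E_{x\in X_r,\,x'\in X_q}A_{rq}(x,x')\big(w_{rq}f(x')[x]-w_{qr}f(x)[x']\big).$$

The terms for $(r,q)$ and $(q,r)$ cancel. Thus $E(\mathcal X)\ge\sum_r\mathbb E_{X_r}\varphi$, and $E(\mathcal X)-E(\mathcal Y)\ge D_s(\mathcal X,\mathcal Y)$. □

## B Merging, optimality and scalar energies

### B.1 Proof of the upper bound (Proposition 4.1)

For $N\ge1$, put

$$p_N(z)=\sum_{j=0}^{N-1}\frac{z^{2j+1}}{2j+1},\qquad h_N=p_N(1)\ge\tfrac12\ln(2N+1).$$

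**Lemma B.1 (Near self-adjointness).** *Every Hilbert space contraction $W$ satisfies $\|p_N(W)-p_N(W)^*\|_{\rm op}\le\pi$.*

*Proof.* Let $\sigma(\theta)=\operatorname{Im}p_N(e^{i\theta})$. Then $\sigma'(\theta)=\sin(2N\theta)/(2\sin\theta)$ and $|\sigma'|\le N$. On $[0,\pi/2]$, the integrals of $\sigma'$ over consecutive intervals of length $\pi/(2N)$ alternate in sign and decrease in absolute value. So on this interval,

$$0\le\sigma(\theta)\le\sigma\big(\tfrac{\pi}{2N}\big)\le\tfrac\pi2.$$

Since σ is odd and $\sigma(\pi-\theta)=\sigma(\theta)$, we have $|\sigma|\le\pi/2$ everywhere.

Complexify the space. The dilation theorem [14] gives a unitary $\mathcal U$ on a larger Hilbert space such that $W^k$ is the compression of $\mathcal U^k$ for every $k\ge0$. Thus $p_N(W)-p_N(W)^*$ is the compression of $p_N(\mathcal U)-p_N(\mathcal U)^*$. By the spectral theorem, its norm is at most $2\sup|\sigma|$. □

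*Proof of Proposition 4.1.* Let $S$ be optimal for $D^\downarrow(\mathcal X,\mathcal Y)$ and $S'$ for $D^\downarrow(\mathcal Y,\mathcal X)$. Then $J_1(S)+J_1(S')=2\varepsilon$. Define Markov families by

$$P_r=\frac1{h_N}\sum_{j<N}\frac{(S_rS'_r)^jS_r}{2j+1},\qquad P'_r=\frac1{h_N}\sum_{j<N}\frac{(S'_rS_r)^jS'_r}{2j+1}.$$

By Lemma A.1, the two products with index $j$ have total cost at most $(2j+1)\,2\varepsilon$. Convexity then gives

$$J_1(P)+J_1(P')\le2N\varepsilon/h_N.$$

The operator $W=\begin{pmatrix}0&S_r\\S'_r&0\end{pmatrix}$ is a contraction on $L^2(X_r)\oplus L^2(Y_r)$, and

$$p_N(W)=h_N\begin{pmatrix}0&P_r\\P'_r&0\end{pmatrix}.$$

Lemma B.1 yields $\|P_r^*-P'_r\|_{\rm op}\le\pi/h_N$. Incidence operators have Hilbert–Schmidt norm at most 1, and $|\cdot|\le\|\cdot\|_{\rm HS}$. Therefore

$$|A_r^*P_{r-1}-P_rB_r^*|=|B_rP_r^*-P_{r-1}^*A_r|\le|B_rP'_r-P'_{r-1}A_r|+\frac{2\pi}{h_N}.$$

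Summing over the ranks,

$$D^{\rm cvx}(\mathcal X,\mathcal Y)\le J_{1/2}(P)\le J_1(P)+J_1(P')+\frac{\pi\tau}{h_N}\le\frac{4N\varepsilon+2\pi\tau}{\ln(2N+1)}.$$

If $\varepsilon=0$, let $N\to\infty$. Otherwise take $N=\lfloor\tau/\varepsilon\rfloor$, and use $2N+1\ge\tau/\varepsilon$ and $4+2\pi<11$. □

### B.2 Proof of the lower bound (Proposition 4.3)

**The two kernels.** Let $\Omega_0=(\{\pm1\}^2)^{m+1}$, with blocks $(\xi_k,\eta_k)$. Let $\Omega_1=\{\pm1\}^m$, with coordinates $z_k$. On $\Omega_0$, define

$$u_k=\xi_k+\eta_k\quad(1\le k\le m),\qquad v_k=\xi_{k+1}\quad(1\le k<m).$$

The two constructions differ only in $v_m$:

$$v_m=\xi_{m+1}+\eta_{m+1}\ \text{ for }\mathcal X_m,\qquad v_m=0\ \text{ for }\mathcal Y_m.$$

Put $\delta=1/(2\lceil\sqrt m\rceil)$, so that $\frac1{16}\le m\delta^2\le\frac14$. Using complex Riesz products, as in [13], define on $\Omega_0\times\Omega_1$

$$Q=\operatorname{Im}\prod_{k=1}^m(1+i\delta u_kz_k)+\operatorname{Im}\prod_{k=1}^m(1+i\delta v_kz_k).$$

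Write $Q_X$ and $Q_Y$ for the two versions. Both satisfy

$$\|Q\|_\infty\le2(1+4\delta^2)^{m/2}\le2\sqrt e<4.$$

For $T\subseteq\{1,\dots,m\}$, let $z_T,u_T,v_T$ denote products over $T$. As an operator, $Q$ acts by

$$Qz_T=\begin{cases}(-1)^{(|T|-1)/2}\,\delta^{|T|}(u_T+v_T),&|T|\text{ odd},\\0,&|T|\text{ even}.\end{cases}\tag{2}$$

The kernels $W=\frac12+\frac18Q$ have rational entries in $(0,1)$. All their row and column averages equal $\frac12$.

**Realization as complexes.** Let $\ell$ be a common denominator of the entries of both kernels. Take vertices $\Omega_0\times\mathbb Z_\ell$, all with one label. Take rank-1 cells indexed by $\Omega_1\times\mathbb Z_\ell$, and label $(z,j)$ by $z_1$. Put $(x,i)$ in $(z,j)$ when

$$(i-j)\bmod\ell\in\{0,\dots,\ell\,W(x,z)-1\}.$$

These cells are distinct sets. The sizes of their intersections with the fibers $\{x\}\times\mathbb Z_\ell$ determine $z$, because $\mathbb E_x[Q(x,z)\eta_k(x)]=\delta z_k$ for $k\le m$. Each intersection is a nonempty proper cyclic interval, so it determines $j$.

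Every rank-1 cell contains half of the vertices, and every vertex lies in half of these cells. We have thus defined ACCs whose neighborhood counts are constant on each rank and agree between $\mathcal X_m$ and $\mathcal Y_m$. Within a rank, their augmented attributes differ only through $z_1$.

Let $\iota_r$ be the Markov operator that pulls functions back from $\Omega_r$. Every row and column of the block $(x,z)$ has density $W(x,z)$. Hence the incidence operator $A$ of either complex satisfies $A\iota_1=\iota_0W$ and $\iota_0^*A=W\iota_1^*$. Give each point of $\Omega_r$ the attribute of its copies. Then ι and $\iota^*$ have zero cost for every $s$. By Lemma A.1, we may compute each $D_s$ using the kernels $W$.

The constant $\frac12$ cancels from all residuals. The two residuals of a family $S$ are therefore $\rho/8$ and $\rho'/8$, where

$$\rho=Q_XS_1-S_0Q_Y,\qquad\rho'=Q_X^*S_0-S_1Q_Y^*.$$

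**Each diagram is cheap.** Put $\lambda_k=2^{k-m}$ for $0\le k\le m$. Let $S_1$ resample each $z_k$ independently with probability $\lambda_k$.

Let $S_0$ act independently on the blocks, resampling block $m+1$ completely. For $k\le m$, with $\lambda=\lambda_{k-1}$ and a fresh uniform sign ζ, it acts by

$$(\xi_k,\eta_k)\longmapsto\begin{cases}(\xi_k,\eta_k)&\text{with probability }1-2\lambda,\\(\xi_k,\zeta)&\text{with probability }\lambda,\\(\zeta,-\xi_k)&\text{with probability }\lambda.\end{cases}$$

Each move preserves the uniform measure. Since $2\lambda_{k-1}=\lambda_k$,

$$S_0\xi_k=(1-\lambda_{k-1})\xi_k,\qquad S_0u_k=(1-\lambda_k)u_k.$$

It follows that $z_T$ under $S_1$, and $u_T,v_T$ under $S_0$, are all multiplied by $\prod_{k\in T}(1-\lambda_k)$. This factor is zero when $m\in T$. When $m\notin T$, the two versions of $v_T$ agree. By (2),

$$Q_XS_1=S_0Q_Y\qquad\text{and}\qquad Q_YS_1=S_0Q_X.$$

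The label $z_1$ changes with probability $\lambda_1/2=2^{-m}$. Both one-sided discrepancies are therefore at most $\beta_1M2^{-m}$.

**An operator identity.** On $L^2(\Omega_1)$, let $\Pi_k$ be the orthogonal projection onto the span of the $z_T$ with $k\in T$. Define the Markov operator

$$(Uf)(z)=\mathbb E_\zeta f(z_2,\dots,z_m,\zeta).$$

It sends $z_T$ to $z_{T+1}$ if $m\notin T$, and to zero otherwise. Hence

$$U^*U=I-\Pi_m,\qquad UU^*=I-\Pi_1,\qquad U\Pi_m=\Pi_mU^*=0.\tag{3}$$

Let $\Gamma z_T=\delta^{2|T|}z_T$ for odd $|T|$, and $\Gamma z_T=0$ for even $|T|$. Let $\Gamma'z_T=(2^{|T|}+1)\Gamma z_T$. Both operators commute with $U$, $U^*$ and every $\Pi_k$.

Independence of the blocks gives

$$\mathbb E[u_Tu_{T'}]=2^{|T|}\mathbf 1[T=T'],\qquad\mathbb E[u_Tv_{T'}]=\mathbf 1[T=T'+1],$$

$$\mathbb E[v_Tv_{T'}]=\big(1\pm\mathbf 1[m\in T]\big)\mathbf 1[T=T'],$$

with the plus sign for $\mathcal X_m$ and the minus sign for $\mathcal Y_m$. By (2), the Gram operators $G=Q^*Q$ are

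$$G_X=\Gamma'+\Gamma(U+U^*+\Pi_m),\qquad G_Y=\Gamma'+\Gamma(U+U^*-\Pi_m).$$

Set $\Theta=U-U^*+\Pi_m$. Expanding and using (3),

$$(U+U^*+\Pi_m)\Theta-\Theta(U+U^*-\Pi_m)=2(U^*U-UU^*)+2\Pi_m=2\Pi_1.$$

Therefore

$$G_X\Theta-\Theta G_Y=2\Gamma\Pi_1.\tag{4}$$

The kernel of $\Gamma\Pi_1$ is $\delta^2z_1z'_1\,\omega(z,z')$, where

$$\omega(z,z')=\frac12\prod_{k=2}^m(1+\delta^2z_kz'_k)+\frac12\prod_{k=2}^m(1-\delta^2z_kz'_k).$$

Since $m\delta^2\le\frac14$, we have $\frac34\le\omega\le\frac43$.

**The two diagrams together are expensive.** Now let $S$ be any family. Let $p$ be the probability that $z_1\ne z'_1$ under its rank-1 coupling $\pi_1$. If $p\ge\frac18$, the attribute cost is at least $\beta_1d_*/8$. Otherwise (4) gives

$$\langle\Theta,G_XS_1-S_1G_Y\rangle=2\delta^2\,\mathbb E_{\pi_1}[z_1z'_1\omega]\ge2\delta^2\big(\tfrac34-3p\big)\ge\tfrac34\delta^2.$$

On the other hand, $G_XS_1-S_1G_Y=Q_X^*\rho+\rho'Q_Y$. The same inner product therefore equals

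$$\langle Q_X\Theta,\rho\rangle+\langle\Theta Q_Y^*,\rho'\rangle.$$

The projection $\Pi_m$ is half the difference between the identity and the operator that flips $z_m$. So Θ is a linear combination of Markov operators whose coefficients have absolute sum 3. This gives $\|Q_X\Theta\|_\infty\le12$ and $\|\Theta Q_Y^*\|_\infty\le12$. It follows that $|\rho|+|\rho'|\ge\delta^2/16$, and

$$J_{1/2}(S)\ge\frac{\tau_1}{16}\big(|\rho|+|\rho'|\big)\ge\frac{\tau_1\delta^2}{256}\ge\frac{\tau_1}{4096\,m}.$$

For the asymptotic statement, take $m=\lceil\log_2(\beta_1M/\varepsilon)\rceil$ and combine these bounds with Proposition 4.1. □

### B.3 Proof of completeness of a scalar energy (Proposition 4.5)

Equivalent complexes have equal energies, by (1) and Proposition 3.4. For the converse, we show that a generic energy separates all inequivalent pairs.

**A ball of energies.** Consider the Banach space of families $(\Phi_r)_{r\le H}$ of bounded Lipschitz maps $Z_0\to C^2([-1,1]^2)$. Put $\gamma=\frac14\min_{1\le r\le H+1}\tau_r$. Let $\mathcal O$ be an open ball around the family $\Phi_r(a,g,u)=\gamma(2g^2+u^2)$. Choose its radius so small that every member:

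- is a coboundary energy;
- has positive definite Hessians in $(g,u)$;
- satisfies $|\partial_u\Phi_r|<3\gamma$ and $\pm\partial_g\Phi_r(a,\pm1,u)>3\gamma$.

Fix $\mathcal X$ and $\mathcal Y$, and work on $\bigoplus_r\big(L^2(X_r)\oplus L^2(Y_r)\big)$. Let $K$ be coboundary aggregation on this space, acting separately in the two complexes.

For $\Phi\in\mathcal O$, the sum of the two objectives has a positive definite Hessian, and hence a unique minimizer $g$. Its gradient is $\partial_g\Phi+K^*\partial_u\Phi$. Since $K^*$ does not increase the maximum norm, the third condition forces $|g|<1$ at every cell. Thus

$$\partial_g\Phi+K^*\partial_u\Phi=0,\tag{5}$$

where the derivatives are evaluated cellwise at $(a,g,Kg)$. By the implicit function theorem, $g$ varies differentiably along lines in $\mathcal O$.

**Agreement on an open set forces equivalence.** Suppose that $E_\Phi(\mathcal X)=E_\Phi(\mathcal Y)$ throughout a nonempty open set $\mathcal O'\subseteq\mathcal O$. Partition the cells of both complexes by the value of $(\mathrm{rk},a,g,Kg)$. Choose $\Phi\in\mathcal O'$ for which the number of classes is largest. Let $V$ be the space of functions constant on its classes.

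Perturb Φ to $\Phi+t\Psi$. For small $t$, distinct values remain distinct, so maximality keeps the partition fixed. The derivative $\dot g$ at $t=0$ therefore satisfies $\dot g\in V$ and $K\dot g\in V$.

Using polynomials in $(g,u)$ and Lipschitz bump functions in $a$, we can prescribe the value and gradient of Ψ independently on each class. Let Λ be the Hessian of the total objective at $g$. Differentiating (5) gives

$$\dot g=-\Lambda^{-1}(f+K^*f'),$$

where $f=\partial_g\Psi$ and $f'=\partial_u\Psi$ are arbitrary elements of $V$.

Taking $f'=0$ shows $\Lambda^{-1}V\subseteq V$, and hence $\Lambda^{-1}V=V$. So $\dot g$ ranges over all of $V$, and $KV\subseteq V$. Taking $f=0$ shows $K^*V\subseteq\Lambda V=V$. The orthogonal projection onto $V$ therefore commutes with $K$ and $K^*$.

Next, differentiate $E_{\Phi+t\Psi}(\mathcal X)=E_{\Phi+t\Psi}(\mathcal Y)$. The terms containing $\dot g$ vanish by (5), which leaves

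$$\sum_r\mathbb E_{X_r}\Psi_r=\sum_r\mathbb E_{Y_r}\Psi_r.$$

The values of Ψ are arbitrary, so each class of rank $r$ has the same mass in $X_r$ as in $Y_r$. The block of the projection from $L^2(Y_r)$ to $L^2(X_r)$ is then $\frac12S_r$, where $S_r$ couples cells uniformly within classes.

This family has zero attribute cost. Commutation with $K$ and $K^*$ makes both of its residuals vanish. By (1), $\mathcal X\equiv_{\rm CCWL}\mathcal Y$.

**One energy for all pairs.** The value $E_\Phi(\mathcal X)$ is continuous in Φ. For each inequivalent pair, the energies in $\mathcal O$ that separate it therefore form an open dense set. There are countably many pairs up to isomorphism. By Baire's theorem, some $\Phi\in\mathcal O$ separates them all. □
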